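\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A note on bounding methods for semi-infinite programs\\ with coupling equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized semi-infinite program, the index set of the constraints depends on the decision variables.
When this dependence involves equations, known discretization methods need uniqueness or stability assumptions on their solutions to give convergent lower bounds.
We give a lower bounding procedure for continuous data which converges to the optimal value whenever that value is lower semicontinuous in the data.
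We then determine when convergent bounds can be computed by solving single-level subproblems.
With $m$ lower-level variables and $p$ equations, a method which converges on every well-posed program exists if and only if $p$ is even, $p=1$, or $m\le 2p-2$.
In particular, there is such a method for three equations in four variables, and there is none for three equations in five.
\end{abstract}

\section{Introduction}

The subject of this note is the computation of global lower bounds for generalized semi-infinite programs (GSIP) with equality constraints in the lower level.
We write such a program as
\begin{alignat}{2}
\tag{GSIP}\label{eq:gsip}
f^*=\inf_x\; & f(x)\\
\notag \text{s.t. } & x\in X,\\
\notag & g(x,y)\le 0,\quad \forall y\in Y(x)=\set{y\in Y: h(x,y)=0,\ c(x,y)\le 0}.
\end{alignat}
Here $X=[0,1]^n$ and $Y=[0,1]^m$ with $n,m\ge1$, and $\inf\emptyset=+\infty$.
The data $f,g,h,c$ are continuous, with values in $\R$, $\R$, $\R^p$ and $\R^q$.
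The $p$ equations are called coupling equality constraints.
They appear whenever the lower level contains a model, such as the steady-state equations of a process; see the survey \cite{dms}.

If $Y(x)$ does not depend on $x$, the method of Blankenship and Falk \cite{bf} gives convergent lower bounds by enforcing the constraint at finitely many points $y$.
Harwood, Papageorgiou and Trespalacios \cite{hpt} showed that adding an arbitrary violated constraint, as allowed in \cite{mitsos}, is not enough, while adding one which attains a fixed fraction of the largest violation is.
The method extends to \eqref{eq:gsip} with $p=0$ \cite{mt,harwood}.
There a point $y$ contributes the condition ``$g(x,y)\le0$, or $c_j(x,y)\ge0$ for some $j$.''
If an equation is written as two inequalities, this condition holds for every $x$, and the bounds never improve.
The existing remedies assume that the equations determine some lower-level variables uniquely \cite{sb,dgm}, or that their solution set is Lipschitz lower semicontinuous in $x$ \cite{zlm}.
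Both assumptions fail at an ordinary turning point of the model.

We ask what can be done without such assumptions.
Theorem~\ref{thm:procedure} extends the convergence result of \cite{hpt} to \eqref{eq:gsip}, with topological cuts in place of points.
Theorem~\ref{thm:main}, the main result, gives the exact pairs $(m,p)$ for which some algorithm, using a global solver for single-level problems, obtains convergent bounds on all well-posed programs.

The closest earlier work is on robust solvability of equations.
Franek and Kr\v{c}\'al \cite{fk} characterized robust zeros by the nonextendability of a map into a sphere, and our cuts come from their criterion.
Using \cite{ckmvw-poly,ckmvw-undec,vokrinek}, they showed that robustness on a simplicial complex is decidable if $p$ is even, $p=1$, or the dimension is at most $2p-3$, and undecidable otherwise.
Single-level optimization with uncertain equations is treated in \cite{fkw}.
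Franek, Ratschan and Zgliczynski \cite{frz} gave an interval method for robust quantified systems on boxes when $m\le p$.
They showed that no interval method covers all $m$ and $p$, and left open which restriction is needed.
On a box the threshold turns out to be one higher than for abstract complexes, and each side of it needs a new argument (Lemmas~\ref{lem:embed} and~\ref{lem:decide}).
A further argument (Lemma~\ref{lem:adversary}) is needed because our methods may solve equations exactly, which interval methods cannot do.

\section{Lower bounding procedure and main claim}

\subsection{The limiting value}

Let $f^-$ and $f^+$ be the lower and upper limits of the optimal value under continuous perturbations of the data which tend to zero uniformly.
The zero perturbation is allowed, so $f^-\le f^*\le f^+$.
Thus $f^-$ is the supremum of the lower bounds which remain valid under small errors in the data.
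An instance is \emph{well posed} if $f^-=f^+$.

Put $v=(g,-c_1,\dots,-c_q)$, and let $w(x,y)$ be the least component of $v(x,y)$.
The lower-level data at $x$ form the pair $\ell_x=(h(x,\cdot),v(x,\cdot))$.
We give continuous pairs on $Y$ the norm
\[
\norm{(h',v')}=\max_{y\in Y}\max\set{|h'(y)|,\ |v'(y)|_\infty},
\]
where $|\cdot|$ is the Euclidean norm.
Let $\N$ be the open set of pairs for which the system $h'(y)=0$, $v'(y)\ge0$ has no solution in $Y$, and define
\[
\rho(x)=\operatorname{dist}(\ell_x,\N).
\]
This continuous function will take the place of the lower-level optimal value.
If $\ell_x\in\N$, then $x$ is feasible.
If $x$ is feasible, then $\rho(x)=0$, since subtracting any $\delta>0$ from all components of $v$ moves $\ell_x$ into $\N$.

\begin{lemma}\label{lem:values}
We have $f^-=\inf\set{f(x):\rho(x)=0}$ and $f^+=\inf\set{f(x):\ell_x\in\N}$.
\end{lemma}
\begin{proof}
If $\rho(x)=0$, an arbitrarily small perturbation depending only on $y$ moves $\ell_x$ into $\N$, so $f^-\le f(x)$.
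Conversely, suppose $f^-<\infty$.
Take points $x^k$, feasible under perturbations tending to zero, with $f(x^k)\to f^-$.
Then $\rho(x^k)\to0$, and a cluster point $x$ has $\rho(x)=0$ and $f(x)=f^-$.

A point with $\ell_x\in\N$ stays feasible under small perturbations, so $f^+\le f(x)$.
Conversely, any point which is feasible after $g$ is replaced by $g+\delta$, $\delta>0$, has $\ell_x\in\N$ for the original data.
\end{proof}

\subsection{The procedure}

A \emph{triple} $C=(K,A,\varphi)$ consists of compact sets $A\subset K\subset Y$ and a continuous map $\varphi$ from $A$ to the unit sphere $S^{p-1}\subset\R^p$.
It is a \emph{cut} if $\varphi$ has no continuous extension $K\to S^{p-1}$.
For $p=0$ the sphere is empty, and this means $A=\emptyset\ne K$.
By Borsuk's homotopy extension theorem, being a cut depends only on the homotopy class of $\varphi$.
The violation of a cut at $x$ is
\[
G(x,C)=\min\set{\min_{y\in K}w(x,y),\ \min_{y\in A}\ip{h(x,y)}{\varphi(y)}},
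\]
where a minimum over the empty set is $+\infty$.
The next lemma is the extendability criterion \cite[Lemma~3.3]{fk}, restated as a duality and with inequalities included.

\begin{lemma}\label{lem:dual}
Every cut satisfies $G(x,C)\le\rho(x)$.
If $0<t<\rho(x)$, then
\[
K=\set{y\in Y:w(x,y)\ge t},\quad A=\set{y\in K:|h(x,y)|\ge t},\quad \varphi=\frac{h(x,\cdot)}{|h(x,\cdot)|}
\]
is a cut with $G(x,C)\ge t$.
\end{lemma}
\begin{proof}
Let $\norm{(h',v')-\ell_x}<G(x,C)$.
Then $v'>0$ on $K$ and $\ip{h'}{\varphi}>0$ on $A$.
If $h'$ had no zero in $K$, then $h'/|h'|$ would be a map $K\to S^{p-1}$ homotopic to $\varphi$ on $A$, which is impossible for a cut.
Hence $(h',v')\notin\N$, and the first statement follows.

For the second, suppose $\varphi$ extends to $\Phi:K\to S^{p-1}$.
Extend $\Phi$ to a map of $Y$ into the unit ball and choose $s\in(t,\rho(x))$.
Consider the pair $(h(x,\cdot)+s\Phi,\ v(x,\cdot)-s)$.
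Its inequalities can hold only in $K$.
Its first entry equals $(|h|+s)\varphi\ne0$ on $A$, and it is nonzero on $K\setminus A$ because $|h|<s$ there.
So the pair lies in $\N$, contradicting $s<\rho(x)$.
The bound $G(x,C)\ge t$ is immediate.
\end{proof}

Given a finite set of cuts $\mathcal{C}^k$ at iteration $k$, the lower bounding problem is
\begin{equation}\label{eq:lbd}
f^{LBD,k}=\inf\set{f(x):x\in X,\ G(x,C)\le0\ \ \forall C\in\mathcal{C}^k}.
\end{equation}
The constraint $G(x,C)\le0$ says that \emph{there exists} $y$ with either $y\in K$ and $w(x,y)\le0$, or $y\in A$ and $\ip{h(x,y)}{\varphi(y)}\le0$.
So \eqref{eq:lbd} is a single-level program with one copy of $y$ for each cut.
If it is feasible, we take a minimizer $\bar x^k$, look for a violated cut $C^k$, and set $\mathcal{C}^{k+1}=\mathcal{C}^k\cup\set{C^k}$.
The convergence argument is that of \cite[Lemma~2]{hpt}.

\begin{theorem}\label{thm:procedure}
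Let $\alpha\in(0,1)$, and start from any finite set of cuts.
Stop if \eqref{eq:lbd} is infeasible or $\rho(\bar x^k)=0$.
Otherwise add a cut with $G(\bar x^k,C^k)\ge\alpha\rho(\bar x^k)$, which exists by Lemma~\ref{lem:dual}.
Then the bounds $f^{LBD,k}$ stop at, or increase to, $f^-$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:values} and~\ref{lem:dual}, $f^{LBD,k}\le f^-$, with equality if the procedure stops.
Otherwise, for $j>k$,
\[
\alpha\rho(\bar x^k)\le G(\bar x^k,C^k)-G(\bar x^j,C^k)\le\norm{\ell_{\bar x^k}-\ell_{\bar x^j}}.
\]
Along a subsequence converging to a point $x^*$, the right side tends to zero by uniform continuity.
Thus $\rho(x^*)=0$ and $f(x^*)\ge f^-$.
The bounds are nondecreasing, so they converge to $f(x^*)=f^-$.
\end{proof}

As an example, rescale to $X=Y=[-3,3]$ and take $f=-x$, $g=y$, $h=y^3-3y-x$, $q=0$.
The equation has turning points at $x=\pm2$.
The feasible set is $[-3,-2)$, so $f^*=2$.
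For $b\in[1,3)$, the triple $K=[b,3]$, $A=\set{b,3}$, $\varphi(b)=-1$, $\varphi(3)=1$ is a cut, and it enforces $x\le b^3-3b$.
The single cut with $b=1$ gives the exact bound.
If instead we always choose $b^3-3b=\bar x^k/2$, then every cut is violated, but the iterates are halved at each step and the bounds tend to $0$.
This is the failure found in \cite{hpt}, and it shows why a condition on the violation is still needed.

\subsection{Main claim}

Theorem~\ref{thm:procedure} does not say that cuts can be found.
To ask whether this procedure or any other can be carried out, we must say what a bounding method may do.

A \emph{subproblem of order $r$} has as variables finitely many points $(x^i,y^i)\in X\times Y$ and finitely many further reals.
Its constraint is any Boolean combination of polynomial equations and inequalities, weak or strict, with rational coefficients.
The arguments of the polynomials are the variables, the values at the points $(x^i,y^i)$ of the data and their derivatives up to order $r$, and the coordinates of solutions of earlier subproblems.
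A \emph{solver} either reports that the subproblem is infeasible or furnishes an exact solution.

A \emph{method of order $r$} is a Turing machine which poses subproblems, learns whether each is feasible, and outputs a sequence of bounds in $\mathbb{Q}\cup\set{+\infty}$.
It refers to furnished solutions by name, and can read their digits through further subproblems.
It must work whichever solutions the solver chooses.
Such a method can solve nonconvex single-level programs globally to any tolerance, by bisection.
It can also test exactly whether a given point is feasible in \eqref{eq:gsip}, or whether $h$ depends on $x$.

\begin{theorem}\label{thm:main}
Fix $n,m\ge1$ and $p,q\ge0$.
\begin{itemize}
\item[(a)] Suppose that $p\ge3$ is odd and $m\ge2p-1$, and let $r\ge0$ be any integer.
Then no method of order $r$ outputs lower bounds converging to $f^*$ on every well-posed instance with $C^r$ data.
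\item[(b)] Suppose that $p$ is even, or $p=1$, or $m\le2p-2$.
Then there is a method of order $0$ which, on every instance, outputs lower bounds converging to $f^-$.
In particular, they converge to $f^*$ on every well-posed instance.
\end{itemize}
\end{theorem}

\section{Proof of the main claim}

Throughout, $d=p-1$.
Standard facts of homotopy and obstruction theory may be found in \cite{whitehead}.

A triple is \emph{rational} if $K$ and $A$ are subcomplexes of a triangulation of $Y$ with rational vertices, and $\varphi=\psi/|\psi|$ for a map $\psi:A\to\R^p\setminus\set0$ which is affine on simplices and rational at vertices.
We will see that a convergent method exists exactly when an algorithm can list the rational cuts.

\begin{lemma}\label{lem:rational}
Given an instance, a cut $C=(K,A,\varphi)$ and $\eta>0$, there is a rational cut $C'=(K',A',\varphi')$ such that $K\subset K'$, $A\subset A'$, $\varphi'|_A$ is homotopic to $\varphi$, and $G(\cdot,C')\ge G(\cdot,C)-\eta$.
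\end{lemma}
\begin{proof}
Extend $\varphi$ continuously to a map $Y\to\R^p$.
In a fine rational triangulation, let $K'$ and $A'$ be the unions of the closed simplices meeting $K$ and $A$.
Let $\psi$ interpolate close rational approximations of the extension at the vertices.
Uniform continuity gives $\psi\neq0$ on $A'$, the homotopy, and the inequality.
An extension of $\varphi'$ to $K'$ would restrict to $K$, so $C'$ is a cut.
\end{proof}

\subsection{Counterexample}

The encoding of quadratic equations by Whitehead products in the next proof is due to \cite{ckmvw-undec}.
The new point is to build the $2d$-dimensional complex inside $\R^{2d+1}$.

\begin{lemma}\label{lem:embed}
If $d\ge2$ is even and $m\ge2d+1$, then no algorithm lists the rational cuts.
\end{lemma}
\begin{proof}
\emph{Step 1: the equations.}
Consider finite systems in integer unknowns of the form
\begin{equation}\label{eq:dioph}
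\sum_{i\in I_j}\sigma_i\,z_{a(i)}z_{b(i)}=N_j,\qquad j=1,\dots,J,
\end{equation}
with $\sigma_i=\pm1$, $N_j\in\Z$, and disjoint nonempty index sets $I_j$.
Every Diophantine equation reduces to such a system.
First lower the degree to two with new unknowns.
Then multiply the linear terms by a new unknown $z_0$ and add $z_0^2=1$; a solution with $z_0=-1$ may be negated.
Finally, express coefficients by repeating terms.
By the unsolvability of Hilbert's tenth problem \cite{matiyasevich}, no algorithm lists the systems \eqref{eq:dioph} which have no solution.

\emph{Step 2: a complex in $\R^{2d+1}$.}
Let $Q=[-1,1]^{d+1}$, let $S=\partial Q$, and let $\omega_+,\omega_-$ be two vertices of $Q$.
A \emph{block} is the union of $T=S\times S$ and the four \emph{caps} $Q\times\set{\omega_\pm}$ and $\set{\omega_\pm}\times Q$.
The interiors of the caps are disjoint from each other and from $T$.
A block lies in the $2d$-skeleton of the cube $Q\times Q$, so a Schlegel projection embeds it in $\R^{2d+1}$ with flat faces.

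Take one block for each term $i$ of \eqref{eq:dioph}, and place the blocks in disjoint balls.
Reflect block $i$ if necessary, so that the orientation of $T_i$ as the boundary of its bounded side is $\sigma_i$ times the product orientation.
For each $j$, join the hypersurfaces $T_i$, $i\in I_j$, in a chain by thin tubes $S^{2d-1}\times[0,1]$.
The tubes follow disjoint arcs on the unbounded side and miss the caps, which have codimension $d\ge2$.
The result is the oriented connected sum of these $T_i$.
Remove from it a small open disc away from the caps, and call what remains $M_j$.

Each $M_j$ is homotopy equivalent to a wedge of $d$-spheres.
By Alexander duality, the complement of $\bigcup_jM_j$ is therefore connected.
It stays connected when the caps are removed, again because of their codimension.

Assign the caps $Q\times\set{\omega_\pm}$ of block $i$ to the first factor of term $i$, and the other two caps to the second factor.
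Every occurrence of an unknown now has a $+$ cap and a $-$ cap.
Order the occurrences of each unknown.
Join an interior point of the $+$ cap of each occurrence to an interior point of the $-$ cap of the next by a smooth arc.
By connectedness of the complement, we may take these arcs disjoint, normal to the caps at their ends, and otherwise disjoint from everything built so far.

At the two ends of each arc, remove small discs from the caps, and join the boundaries of these discs by a thin tube $S^d\times[0,1]$.
Such a tube is given by a field of orthonormal $(d+1)$-frames normal to the arc.
The space of orthonormal $(d+1)$-frames in $\R^{2d}$ is connected, since $d+1<2d$.
We may thus prescribe the frames at both ends to be positively oriented frames of the caps.
The tube and the two punctured caps then form a cylinder, which joins the two boundary copies of $S$ with matching orientations.
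Discard the interiors of the unused caps.

Let $K$ be the union of the $M_j$ and the cylinders, and let $A=\bigcup_j\partial M_j$.
After scaling and translation, $K\subset Y$.

\emph{Step 3: the map.}
Let $\alpha_i,\beta_i\in\pi_d(M_j)$ be the classes of the two factors of $T_i$.
With a suitable orientation, the sphere $\partial M_j$ represents the sum of Whitehead products $\sum_{i\in I_j}\sigma_i[\alpha_i,\beta_i]$.
Let $\nu\in\pi_{2d-1}(S^d)$ be the Whitehead square of the identity.
As $d$ is even, $\nu$ has Hopf invariant $\pm2$, and so has infinite order.
Choose $\varphi:A\to S^d$ to represent $N_j\nu$ on $\partial M_j$.

A map $M_j\to S^d$ can have arbitrary degrees $s_i,t_i$ on $\alpha_i,\beta_i$, and on $\partial M_j$ it then represents $(\sum_i\sigma_is_it_i)\nu$.
Maps on the $M_j$ extend over a cylinder exactly when their degrees at its two ends agree.
Hence $\varphi$ extends to $K$ if and only if \eqref{eq:dioph} has a solution.

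\emph{Step 4: conclusion.}
Abstractly, $(K,A,\varphi)$ is glued from standard pieces.
So we can compute from \eqref{eq:dioph} a finite simplicial pair $(K_0,A_0)$ homotopy equivalent to $(K,A)$, and a simplicial map $\varphi_0$ corresponding to $\varphi$.
If \eqref{eq:dioph} has no solution, Lemma~\ref{lem:rational} gives a rational cut $(K',A',\varphi')$ and a map $F:(K_0,A_0)\to(K',A')$ with $\varphi'\circ F$ homotopic to $\varphi_0$ on $A_0$.
Conversely, such a cut and map show that $\varphi_0$ does not extend.
By simplicial approximation, $F$ and the homotopy can be found by exhaustive search when they exist.
A listing of the rational cuts would therefore give a listing of the systems with no solution, contradicting Step~1.
\end{proof}

A method need not use cuts, and its solver answers questions that no algorithm can answer in general.
We now show that a convergent method would nevertheless let an ordinary algorithm recognize cuts.

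\begin{lemma}\label{lem:adversary}
Let $p\ge1$.
Suppose that a method of order $r$ outputs lower bounds converging to $f^*$ on every well-posed instance with $C^r$ data.
Then an algorithm lists the rational cuts.
\end{lemma}
\begin{proof}
Semialgebraic functions will have real algebraic coefficients.
By Tarski's theorem, first-order statements about them are decidable, and true existential statements have computable algebraic witnesses \cite{bpr}.
We write $\norm e_r$ for the maximum of $|\partial^\beta e|$ over $X\times Y$ and $|\beta|\le r$.

\emph{Step 1: a family of instances.}
Let $C=(K,A,\psi/|\psi|)$ be a rational triple, scaled so that $|\psi|\ge4$.
Subdivide barycentrically, so that a simplex whose vertices lie in $K$ (or in $A$) itself lies in $K$ (or in $A$).
Define $\lambda$ and $u$ on $Y$, affine on simplices, as follows: $\lambda=4$ at the vertices of $K$, $u=\psi$ at the vertices of $A$, and each vanishes at its remaining vertices.
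Compute rational polynomials $\tilde\lambda,\tilde u$ within distance $1$ of $\lambda,u$ on $Y$.
Fix a semialgebraic $C^r$ function $\theta:\R\to[0,1]$ which is $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$.
Put $h_0=\theta(|\tilde u|)\tilde u$.
For $e\in C^r(X\times Y,\R^p)$, let $\mathcal I(e)$ be the instance
\[
f=\max\set{0,3x_1-1}^{r+1},\quad
g=2\theta(\tilde\lambda(y))-1-f(x),\quad
h=h_0(y)+e(x,y),\quad c_j=-1.
\]
These instances have two properties.
\begin{itemize}
\item[(I)] If $C$ is a cut and $\norm e_r\le1$, then $\mathcal I(e)$ is well posed with value $1$.
\item[(II)] If $C$ is not a cut, there is a polynomial map $\Psi$ with the following property.
Whenever $e(\hat x,\cdot)=t\Psi$ for some $t>0$ and some $\hat x$ with $\hat x_1<1/3$, the instance $\mathcal I(e)$ is well posed with value $0$.
\end{itemize}

For (I), note that $g=1-f$ on $K$ and $\ip h\varphi\ge2$ on $A$.
So $\rho(x)\ge G(x,C)>0$ when $f(x)<1$.
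When $f(x)>1$, we have $g(x,\cdot)<0$ and $\ell_x\in\N$.
Lemma~\ref{lem:values} gives $f^-=f^+=1$.

For (II), let $\Phi_0$ extend $\varphi$ to $K$.
Put $K_1=\set{\lambda\ge1}$ and $A_1=K_1\cap\set{|u|\ge1}$.
Define $\tau_K:K_1\to K$ by dropping the barycentric coordinates of the vertices outside $K$ and renormalizing, and define $\tau_A:A_1\to A$ likewise.
On $A_1$ we have $u/|u|=\Phi_0\circ\tau_A$, and the points $\tau_A(y),\tau_K(y)$ lie in a common simplex of $K$.
Thus $u/|u|$ is homotopic to $\Phi_0\circ\tau_K$ on $A_1$, and so it extends to a map $\Phi:K_1\to S^{p-1}$.

Let $\Psi$ be a polynomial within $1/2$ of $\Phi$ on $K_1$; it has no zero there.
At a point of $K_1$ with $h_0\ne0$ we have $|\tilde u|>2$.
Such a point lies in $A_1$, and the angle between $\tilde u$ and $u$ is at most $\pi/6$, so $\ip{h_0}\Psi>0$.
Hence $h_0+t\Psi$ has no zero in $K_1$ for any $t>0$.
Outside $K_1$ we have $g<0$.
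Therefore $\ell_{\hat x}\in\N$, and since $f(\hat x)=0=\min f$, property (II) follows from Lemma~\ref{lem:values}.

\emph{Step 2: a computable solver.}
We answer the subproblems while choosing $e$ gradually.
A \emph{state} consists of a nonempty open rational box $U\subset X\cap\set{x_1<1/3}$, a semialgebraic $C^r$ function $e$ vanishing on $U\times Y$, a finite set $Z\subset X\times Y$ of algebraic points, and a rational $\delta>0$.
Its \emph{class} is the set of all $C^r$ functions $e'$ with $\norm{e'-e}_r\le\delta$ which have the same $r$-jets as $e$ on $Z$.
We start with $e=0$, $Z=\emptyset$, $\delta=1$, and any $U$.
Given a state and a subproblem, we will compute an answer and a new state such that the new class lies in the old one, $\delta$ is at least halved, and the answer is correct for $\mathcal I(e')$ for every $e'$ in the new class.

A \emph{field} on a finite set assigns to each point $z$ an $\R^p$-valued polynomial $J_z$ of degree at most $r$.
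Its size is the largest of the numbers
\[
|\partial^\beta J_z(z)|,\qquad
\frac{|\partial^\beta(J_z-J_{z'})(z)|}{|z-z'|^{r-|\beta|}}\qquad(z\ne z',\ |\beta|\le r).
\]
By Taylor's theorem, the jets of a function $\xi$ form a field of size at most a computable constant times $\norm\xi_r$.
By Whitney's extension theorem \cite[Chapter~VI]{stein}, a field of size $\eta$ on a finite set consists of the jets of a function with $\norm\xi_r=O(\eta)$, where the constant is independent of the set.
We may take $\xi$ to be a polynomial, by approximating it in $C^r$ and then correcting finitely many jets.

Suppose the subproblem has $s$ points $(x^i,y^i)$.
Choose $s+1$ disjoint open boxes $U_0,\dots,U_s$ in $U$.
Choose semialgebraic $C^r$ functions $\chi_j(x)$ which equal $1$ outside a compact subset of $U_j$ and vanish on a smaller box $U_j'\subset U_j$.
For $k=1,2,\dots$, decide the following two first-order statements.
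\begin{itemize}
\item[$(\mathrm A_k)$] The subproblem has a solution if the jets of $e$ at its $s$ points may be changed by a field of size at most $1/k$, defined on these points and $Z$, and vanishing on $Z$.
\item[$(\mathrm B_k)$] For some $j$ and some polynomial $\xi$ of degree at most $k$, the function $\chi_j\xi$ has zero jets on $Z$ and norm at most $\delta/2$, and the subproblem is feasible for $\mathcal I(e+\chi_j\xi)$.
\end{itemize}
If $(\mathrm A_k)$ is false, report infeasibility.
Decrease $\delta$, at least by half, until all functions of norm at most $\delta$ give fields of size at most $1/k$.
Otherwise, if $(\mathrm B_k)$ is true, take algebraic witnesses and furnish the solution.
Add its points to $Z$, and replace $(U,e,\delta)$ by $(U_j',e+\chi_j\xi,\delta/2)$.
In both cases the requirements are met.

One of these cases occurs for some $k$.
Indeed, if every $(\mathrm A_k)$ is true, there are polynomials $\xi$ of arbitrarily small norm, with zero jets on $Z$, for which the subproblem is feasible for $\mathcal I(e+\xi)$.
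For a solution, some $U_j$ contains none of the $s$ points $x^i$.
That solution remains one for $\mathcal I(e+\chi_j\xi)$, so some $(\mathrm B_k)$ is true.

\emph{Step 3: conclusion.}
Run the method with these answers.
The run is computable from $C$.
The classes are nested, nonempty and closed, and if there are infinitely many, their diameters tend to zero.
So they have a common member $e_\infty$ with $\norm{e_\infty}_r\le1$, and the whole run is a run on $\mathcal I(e_\infty)$.
If $C$ is a cut, then by (I) the method eventually outputs a positive bound.

Suppose $C$ is not a cut, and consider the state at any moment.
Choose $\hat x\in U$ outside the projection of $Z$ to $X$, and a smooth function $\chi(x)$ which vanishes near this projection and has $\chi(\hat x)=1$.
For small $t>0$, the function $e+t\chi\Psi$ belongs to the current class.
By (II), the run so far is a run on a well-posed instance with value $0$.
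It therefore contains no positive bound.

Thus $C$ is a cut exactly when its run produces a positive bound.
Interleaving the runs of all rational triples lists the cuts.
\end{proof}

Since $2d+1=2p-1$, Lemmas~\ref{lem:embed} and~\ref{lem:adversary} prove Theorem~\ref{thm:main}(a).

\subsection{Convergent method}

We use the following known results.
For a finite simplicial pair $(K,A)$, it is decidable whether a simplicial map $A\to S^d$ extends to $K$ in three cases:
$d\le1$ \cite[Lemma~2.4]{fk};
$d$ odd \cite{vokrinek};
and $d\ge2$ with $\dim K\le2d-1$ \cite[Theorem~1.4]{ckmvw-poly}.
Also, the group $\pi_i(S^d)$, and the class in it of a simplicial map, can be computed \cite{brown,ckmvw-poly}.

For even $d\ge2$ and $\dim K=2d$ the extension problem is undecidable \cite{ckmvw-undec}, because its last obstruction is quadratic.
We show that inside $\R^{2d}$ the quadratic term vanishes.
The proof uses addition on a Postnikov section, as in \cite{ckmsvw}.
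The special case $d=2$, $K=[0,1]^4$ appears in \cite{fkw}.

\begin{lemma}\label{lem:decide}
If $p$ is even, or $p=1$, or $m\le2p-2$, then it is decidable whether a rational triple is a cut.
\end{lemma}
\begin{proof}
The case $p=0$ is trivial.
By the results just quoted, we may assume $d\ge2$ and $m=2d$.
Replace $\varphi$ by a simplicial approximation.
Let $K^i$ be the union of $A$ and the $i$-skeleton of $K$, and put
\[
\pi=\pi_{2d-1}(S^d),\qquad B=H^d(K,A;\Z),\qquad H=H^{2d}(K,A;\pi).
\]
We can decide whether $\varphi$ extends to $K^{2d-1}$, as this involves only the $(2d-1)$-skeleta.
If it does not, the triple is a cut.
If it does, find an extension $F_0$ by search.

Every extension $F$ to $K^{2d-1}$ has a primary difference $b(F)\in B$ from $F_0$, and an obstruction class $o(F)\in H$.
The map $\varphi$ extends to $K$ if and only if $o(F)=0$ for some $F$.
Let
\[
R=\set{(b(F),\ o(F)-o(F_0))}\subset B\times H,
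\]
where $F$ ranges over these extensions.
We show that $R$ is a subgroup and compute generators for it.
Integer linear algebra then decides whether $-o(F_0)$ lies in its projection to $H$.

\emph{Step 1: the cup product $B\times B\to H^{2d}(K,A;\Z)$ is zero.}
Let $W_1,\dots,W_t$ be the components of $\R^{2d}\setminus A$ which are contained in $K$, and let $L=K\setminus\bigcup_iW_i$.
Each $W_i$ is open and closed in $K\setminus A$.
So, as a ring,
\[
H^*(K,A)=H^*(L,A)\oplus\bigoplus_iH_c^*(W_i),
\]
where $H_c^*$ denotes cohomology with compact supports.
Every component of $\R^{2d}\setminus A$ meets $\R^{2d}\setminus L$, and Alexander duality gives
\[
H^{2d}(L,A)\cong H_0(\R^{2d}\setminus A,\ \R^{2d}\setminus L)=0.
\]
For each $i$, the ring homomorphism $H_c^*(W_i)\to H_c^*(\R^{2d})$ is zero in degree $d$ and an isomorphism in degree $2d$.
So the product vanishes in every summand.

\emph{Step 2: $R$ is a subgroup, and its projection to $B$ has finite index.}
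Attach cells of dimension at least $2d$ to $S^d$ to obtain a complex $P$ with $\pi_i(P)=0$ for $i\ge2d-1$.
By Freudenthal's theorem, $P$ is also a Postnikov section of $\Omega^\infty\Sigma^\infty S^d$, and so it is an infinite loop space.
Write its addition $\mu$ as $+$, with a strict unit $0\in S^d$.
Let $\iota\in H^d(P,0;\Z)$ be the fundamental class, and let $\kappa\in H^{2d}(P,S^d;\pi)$ be the first obstruction to retracting $P$ onto $S^d$.

Every extension $K^{2d-1}\to S^d$ of $\varphi$ extends further to a map $K\to P$.
Conversely, every extension $K\to P$ of $\varphi$ can be deformed, relative to $A$, to send $K^{2d-1}$ into $S^d$.
We may therefore regard $F$ and $F_0$ as maps into $P$, and then $o(F)=F^*\kappa$ by naturality.
Up to homotopy relative to $A$, these maps are exactly the maps $F_0+\gamma$, with $\gamma$ in the abelian group $\Gamma=[(K,A),(P,0)]$.
Moreover $b(F_0+\gamma)=\gamma^*\iota$, which is additive in $\gamma$.

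Consider the class
\[
\mu^*\kappa-\mathrm{pr}_1^*\kappa-\mathrm{pr}_2^*\kappa\in H^{2d}(P\times P,\ S^d\times\set0;\ \pi).
\]
It restricts to zero on $P\vee P$, since $0$ is a unit.
So it comes from $H^{2d}(P\times P,P\vee P;\pi)$.
As $P$ is $(d-1)$-connected, it equals $(\iota\times\iota)\zeta$ for some $\zeta\in\pi$.
Pulling back, for every $F:(K,A)\to(P,S^d)$ and $\gamma\in\Gamma$ we obtain
\begin{equation}\label{eq:add}
(F+\gamma)^*\kappa=F^*\kappa+\gamma^*\kappa+(F^*\iota\smile\gamma^*\iota)\zeta.
\end{equation}
Taking $F$ in $\Gamma$ and using Step~1, we see that $\gamma^*\kappa$ is additive in $\gamma$.
Taking $F=F_0$ in \eqref{eq:add} then shows that $o(F_0+\gamma)-o(F_0)$ is additive as well.
Thus $R$ is the image of a homomorphism $\Gamma\to B\times H$.

By Serre's theorem, $\pi_i(S^d)$ is finite for $d<i<2d-1$.
So the fiber of the infinite loop map from $P$ to the Eilenberg--MacLane space of type $(\Z,d)$ has finite homotopy groups.
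The associated exact sequence shows that $\Gamma\to B$ has finite cokernel.

\emph{Step 3: generators.}
For $b\in B$, let $R_b$ be the set of elements of $R$ with first coordinate $b$.
This set is finite and computable, as follows.
Alter $F_0$ on the $d$-simplices by a relative cocycle representing $b$, obtaining a map on $K^d$.
Every $F$ with $b(F)=b$ is homotopic, relative to $A$, to an extension of this map.
On an $i$-simplex with $d<i\le2d-2$, a given boundary map has either no extension or, up to homotopy, one for each element of the finite group $\pi_i(S^d)$.
Proceeding simplex by simplex, we obtain a finite list of maps on $K^{2d-2}$ containing all the possibilities up to homotopy.
Discard those which do not extend to $K^{2d-1}$, extend the others in any way, and compute their obstruction classes.
Since $o(F)$ depends only on the homotopy class relative to $A$ of $F|_{K^{2d-2}}$, this gives $R_b$.
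All these operations are effective, because we can compute homotopy classes and search for null-homotopies which are known to exist.

Let $b_1,\dots,b_s$ generate $B$.
By Step~2, a search finds integers $N_i\ge1$ with $R_{N_ib_i}\ne\emptyset$.
Subtracting multiples of elements of these sets brings any element of $R$ into a set $R_b$ with $b=\sum_ik_ib_i$ and $0\le k_i<N_i$.
The finitely many sets $R_b$ with $0\le k_i\le N_i$ therefore generate $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Enumerate the rational triples.
Using Lemma~\ref{lem:decide}, let $\mathcal{C}^k$ consist of the cuts among the first $k$.
The constraints of \eqref{eq:lbd} form a subproblem of order $0$, since $\varphi$ may be replaced by $\psi$ in the inequality $\ip h\varphi\le0$.
If it is infeasible, output $+\infty$.
Otherwise use bisection to output a rational number in $[f^{LBD,k}-1/k,\ f^{LBD,k}]$.
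The feasible sets of \eqref{eq:lbd} are compact and nested.
By Lemmas~\ref{lem:dual} and~\ref{lem:rational}, their intersection is $\set{x:\rho(x)=0}$.
By Lemma~\ref{lem:values}, the outputs are at most $f^-$ and converge to it.
\end{proof}

\section{Remarks}

For $p=0$ we have $\rho(x)=\max\set{0,\max_yw(x,y)}$, and single points suffice as cuts.
If also $q=0$, then $f^-=f^*$ and Theorem~\ref{thm:procedure} is \cite[Lemma~2]{hpt}.
For $p\ge1$ simple cuts are often available.
Suppose $y$ is interior to $Y$, $w(x,y)>0$, and $y$ is an isolated zero of nonzero index of $h(x,\cdot)$ on some $p$-dimensional affine slice.
The last condition holds at any zero where $h$ is $C^1$ and $D_yh$ has rank $p$.
Then a small disc in the slice, its boundary, and $\varphi=h/|h|$ form a cut violated at $x$.
So $f^-=f^*$ as soon as each $x$ with $f(x)<f^*$ has one such $y$, however the other solutions behave.

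Upper bounds present no similar difficulty.
Testing $\ell_x\in\N$ takes one subproblem, and testing all rational $x$ gives feasible points whose best value tends to $f^+$.
In the dimensions of Theorem~\ref{thm:main}(b), every feasible well-posed instance is thus solved to any tolerance in finitely many steps.
Well-posed instances form a residual set among continuous data.
Indeed, $f^+$ is upper semicontinuous in the data, and the proof of Lemma~\ref{lem:values} shows that $f^-$ is its lower semicontinuous envelope.

The enumeration in Theorem~\ref{thm:main}(b) establishes existence and is not meant to be efficient.
An implementation would follow Theorem~\ref{thm:procedure} and look for a cut at the current iterate.
When $m\le p$ or $p\le2$, recognizing a rational cut takes only integer linear algebra \cite{fkw}.

Theorem~\ref{thm:main}(a) concerns methods which learn about the data through subproblems, with exact feasibility and any positive optimality tolerance.
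It does not apply to symbolic elimination for explicitly given polynomial data.
Nor does it conflict with \cite{sb,dgm,zlm}, whose bounds rely on a property of the equations that is known in advance.
It shows that, from three equations in five variables on, some knowledge of that kind is needed in the dimensions of part (a): continuity of the optimal value, any fixed number of derivatives, and a global solver are together not enough.

\end{document}
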